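# Stackelberg Vertex Cover with small visibility beyond trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stackelberg Vertex Cover a leader prices some vertices of a weighted graph and is paid for those that a follower includes in a cheapest vertex cover. Scheder and Tantow introduced the *visibility* $k$ of an instance and used it to solve the problem on trees. We ask what small visibility is worth on other graphs.

For $k\le 2$ we solve the problem in polynomial time on every perfect graph, and in strongly polynomial time on every bipartite graph. After a change of weights, the leader's problem becomes an ordinary vertex cover problem on the same graph. For bipartite graphs this works whenever a configuration that we call a *conflict* is absent, even if $k$ is unbounded. We obtain a dichotomy: a hereditary family of bipartite building blocks either has no conflict, or generates bipartite instances that are NP-hard to approximate within some constant. In particular, visibility three is hard. Without perfection, visibility two is already NP-hard at treewidth two.

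For larger $k$ we improve the running time on trees from $O(2^kkn)$ to $2^{k/2}k^{O(\log k)}n$. On arbitrary graphs we give a randomized $(1+o(1))\ln k$-approximation, provided vertex cover can be solved on each building block.

## 1 Introduction

In a Stackelberg pricing game a *leader* sells items in a market where all other items have fixed prices. Once she has announced her prices, a *follower* buys a cheapest solution to a combinatorial problem. Such games were studied for shortest paths by Labbé, Marcotte and Savard [15] and for spanning trees by Cardinal et al. [6].

They tend to be hard even when the follower's problem is easy, and the general algorithms depend on the total number of items that the leader owns. A uniform price achieves a ratio logarithmic in this number [2, 5], and the problem is fixed-parameter tractable in it [4]. For vertex cover, we study how far a local parameter can take its place.

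### 1.1 Problem description

An instance consists of a graph $G=(P\,\dot\cup\,F,E)$ on $n$ vertices and weights $w:F\to\mathbb Q_{\ge0}$. The vertices in $P$ are *priceable* and those in $F$ are *fixed-price*. The leader chooses $p:P\to\mathbb R_{\ge0}\cup\{\infty\}$. The follower buys a minimum weight vertex cover $X$, breaking ties in the leader's favor, and she earns $p(X\cap P)$. We write $\mathrm{opt}$ for her maximum revenue. We assume that $P$ is independent, since otherwise the revenue is unbounded, and that no priceable vertex is isolated.

Briest, Hoefer and Krysta [5] introduced the problem. For bipartite graphs they gave a 2-approximation, and an exact algorithm when $P$ lies on one side. Jungnitsch, Peis and Schröder [14] proved the bipartite case NP-hard. Eickhoff, Kauther and Peis [9] solved paths in linear time. In unpublished work reported in [16], they showed that trees are weakly NP-hard.

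The closest work is by Scheder and Tantow [16]. They prove a Split-Join lemma for bipartite graphs. With it they solve trees of visibility two (*LCA trees*) in linear time and trees of visibility $k$ in time $O(2^kkn)$. They also solve cycles, and bipartite graphs of bounded treewidth in pseudopolynomial time.

### 1.2 Results and ideas

Consider a path on six vertices whose two ends are priceable and whose inner vertices weigh $4,1,1,4$. If the leader offers only one end, she can charge $4$ for it. Give each end this stand-alone value as its weight, and double the other weights. This yields $4,8,2,2,8,4$.

A cheapest cover now costs $12$ and contains both ends, while a cheapest cover avoiding the ends costs $18$. The best strategy in the original game is indeed to sell both ends, and it earns $18-12=6$. Our first results describe when this recipe is correct.

**Definition 1.** Let $C_1,C_2,\dots$ be the components of $G[F]$, and let $P_i$ be the set of priceable neighbors of $C_i$. The graphs $G_i=G[C_i\cup P_i]$ are the *pieces* of $G$. The *visibility* of $G$ is $\max_i|P_i|$.

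A bipartite piece is *mixed* if $P_i$ meets both of its sides. Two vertices $u,v\in P_i$ on the same side of a mixed piece form a *conflict* if they are joined by a path whose inner vertices lie in $C_i$ and have no priceable neighbor on the side opposite to $u$ and $v$.

On trees, this visibility is the one defined in [16].

**Bipartite graphs.** Without conflicts, the leader's problem is as easy as the follower's.

**Theorem 2.** *On a bipartite instance without conflicts, the optimal revenue and an optimal set of vertices to sell can be found by four minimum weight vertex cover computations on induced subgraphs of $G$, plus linear time. Optimal prices can be found in strongly polynomial time.*

A conflict needs three priceable vertices in one piece, so Theorem 2 covers all bipartite graphs of visibility two, whatever their treewidth. Paths, even cycles, LCA trees and the one-sided instances of [5] are special cases. So is every bipartite graph of fixed-price vertices with one priceable leaf attached to each vertex, where the visibility can be $n/2$.

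Call a family $\mathcal H$ of pieces *hereditary* if it contains every piece that is an induced subgraph of a member. Here pieces are unweighted, but their priceable vertices are marked.

**Theorem 3.** *Let $\mathcal H$ be a hereditary family of bipartite pieces, and consider the bipartite instances whose pieces all belong to $\mathcal H$.*

1. *If no member of $\mathcal H$ has a conflict, these instances can be solved in strongly polynomial time.*
2. *Otherwise it is NP-hard to approximate $\mathrm{opt}$ within some constant factor, even with weights in $\{1,2\}$.*

*Moreover, the problem is NP-hard on planar bipartite graphs with visibility three, maximum degree four and unit weights.*

**Non-bipartite graphs.** The Split-Join lemma fails on general graphs [16]. We show that splitting at the priceable vertices remains valid on perfect graphs, which extends the recipe to them.

**Theorem 4.** *Stackelberg Vertex Cover can be solved in polynomial time on perfect graphs of visibility at most two.*

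It would not be enough to assume that the follower's problem is easy.

**Theorem 5.** *With weights in binary, the problem is NP-hard on graphs of visibility two and treewidth two that become bipartite when one edge is deleted.*

**Larger visibility.** On trees we essentially halve the exponent of [16]. As there, an arithmetic operation counts as one step.

**Theorem 6.** *Trees of visibility $k\ge2$ can be solved in time $2^{k/2}k^{O(\log k)}n$. Conversely, Subset Sum with $m$ numbers reduces in polynomial time to trees of visibility $m+1$.*

A constant below $1/2$ in the exponent would therefore beat the meet-in-the-middle algorithm of Horowitz and Sahni [13] for Subset Sum. Finally, visibility can replace $|P|$ in the logarithmic guarantee of [2, 5].

**Theorem 7.** *For any instance of visibility $k$, two minimum weight vertex cover computations inside each piece yield random prices with expected revenue at least $\mathrm{opt}/((1+o(1))\ln k)$, as $k\to\infty$.*

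*There is a constant $\gamma>0$ such that, for every large fixed $k$, it is NP-hard to approximate $\mathrm{opt}$ within $\gamma\ln k$ on general graphs of visibility at most $k$. This holds even if every piece has at most $2k$ vertices.*

## 2 Definitions and Tools

### 2.1 Savings and revenue

Let $Q\subseteq P$ be the set of priceable vertices that the follower buys. A fixed-price vertex is *available* for $Q$ if it has no neighbor in $P\setminus Q$. Let $h(Q)$ be the maximum weight of an independent set of available vertices.

The cheapest cover $X$ with $X\cap P=Q$ costs $w(F)-h(Q)+p(Q)$. We call
$$g(Q)=h(Q)-h(\emptyset)$$
the *saving* of $Q$. It is monotone, and the follower maximizes $g(Q)-p(Q)$.

If the leader commits to selling exactly $Q$, she may price all her other vertices at $\infty$. Her best revenue is then given by the linear program of [5, 16]:
$$\mathrm{Rev}(Q)=\max\bigl\{p(Q)\ :\ p\in\mathbb R_{\ge0}^Q,\ \ p(S)\le g(Q)-g(Q\setminus S)\ \text{ for all }S\subseteq Q\bigr\}.\tag{1}$$
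Thus $\mathrm{opt}=\max_Q\mathrm{Rev}(Q)$.

We write $h_i,g_i,\mathrm{Rev}_i$ for these functions in the piece $G_i$, and abbreviate $g_i(Q\cap P_i)$ to $g_i(Q)$, and so on. Since no edge joins two different sets $C_i$, we have $g=\sum_ig_i$.

### 2.2 Splitting perfect graphs

For bipartite graphs the next lemma follows from the Split-Join lemma of [16]. We adapt its duality proof by using cliques in place of edges. We need the fact that the stable set polytope of a perfect graph is described by the nonnegativity and clique inequalities [8].

**Lemma 8.** *If $G$ is perfect, then $\mathrm{Rev}(Q)=\sum_i\mathrm{Rev}_i(Q)$ for every $Q\subseteq P$. Adding optimal price vectors of the pieces gives an optimal price vector for $Q$.*

*Proof.* Since $g=\sum_i g_i$, feasible solutions of (1) for the pieces add up to a feasible solution for $G$.

Conversely, let $p$ be feasible for $G$. Obtain $G'$ and $G_i'$ from $G$ and $G_i$ by deleting $P\setminus Q$ and its neighbors. Feasibility means that $G'$ has a minimum cover $X\supseteq Q$ under the weights $c$ given by $w$ and $p$. Consider the program
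$$\min\{c^\top x\ :\ x\ge0,\ \ x(K)\ge|K|-1\text{ for every clique $K$ of $G'$ with }|K|\ge2\}.$$
Lowering the entries above $1$ to $1$ preserves feasibility, because subsets of cliques are cliques. After this, $1-x$ lies in the stable set polytope of the perfect graph $G'$. Hence $X$ is an optimal solution.

Let $y$ be an optimal dual solution. By dual feasibility and complementary slackness:

- $\sum_{K\ni v}y_K\le c(v)$ for all $v$, with equality for $v\in X$;
- $y_K>0$ only if $|K\setminus X|=1$.

Every clique with at least two vertices lies in exactly one piece. For $u\in Q\cap P_i$, let $p_i(u)$ be the sum of $y_K$ over the cliques $K\ni u$ of $G_i'$. Then $p=\sum_ip_i$, because $Q\subseteq X$.

The restrictions of $X$ and $y$ to $G_i'$ satisfy both conditions for the weights $w$ and $p_i$. So $G_i'$ has a minimum cover containing $Q\cap P_i$, and $p_i$ is feasible for $G_i$. ∎

### 2.3 Solving committed bipartite instances

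The following formula is contained in the analysis of the two-sided greedy algorithm in [16, Appendix B]. We include a short proof.

**Lemma 9.** *If $G$ is bipartite with sides $L$ and $R$, then*
$$\mathrm{Rev}(Q)=2g(Q)-g(Q\cap L)-g(Q\cap R).$$
*Optimal prices for $Q$ can be read off from $|Q|+1$ values of $g$.*

*Proof.* Put $A=Q\cap L$ and $B=Q\cap R$. Adding the constraints of (1) for $A$ and $B$ gives the upper bound.

For the lower bound, define $\varphi(S)=g(S\triangle B)$ for $S\subseteq Q$. Given two vertex covers, we get a new cover by taking their union on $L$ and their intersection on $R$. We get another by doing the opposite, and the total fixed-price weight of the pair is unchanged. If the old covers meet $P$ in $S\triangle B$ and $S'\triangle B$, the new ones meet it in $(S\cup S')\triangle B$ and $(S\cap S')\triangle B$. Hence $\varphi$ is supermodular.

Order $Q$ so that $A$ comes first. Let $\mu(u)$ be the change in $\varphi$ when $u$ is added to its predecessors. Adding the elements of any set $S$ in this order shows that
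$$\varphi(S)\le\varphi(\emptyset)+\mu(S),$$
with equality for $S=A$ and $S=Q$.

Set $p=\mu$ on $A$ and $p=-\mu$ on $B$. These prices are nonnegative because $g$ is monotone. They are feasible because, for $S\subseteq Q$,
$$g(Q\setminus S)=\varphi(A\triangle S)\le\varphi(A)-p(S)=g(Q)-p(S).$$
Finally, $p(A)=g(Q)-g(B)$ and $p(B)=g(Q)-g(A)$. ∎

## 3 Reducing to ordinary vertex cover

We say that a piece has *factor* $\lambda_i\in\{1,2\}$ if, for all $Q\subseteq P_i$,
$$\mathrm{Rev}_i(Q)=\lambda_i\,g_i(Q)-(\lambda_i-1)\sum_{u\in Q}g_i(\{u\}).\tag{2}$$
The right-hand side is a saving minus a sum of prices, which is the kind of function that a follower maximizes.

**Lemma 10.** *Let $G$ be perfect, and suppose that every piece $G_i$ has a factor $\lambda_i$. Define weights*
$$c(x)=\lambda_i\,w(x)\quad(x\in C_i),\qquad c(u)=\sum_{i:\ \lambda_i=2}g_i(\{u\})\quad(u\in P).$$
*If $X$ is a minimum vertex cover of $G$ under $c$, then it is optimal to sell $X\cap P$, and*
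$$\mathrm{opt}=\sum_i\lambda_i\bigl(w(C_i)-h_i(\emptyset)\bigr)-c(X).$$

*Proof.* Under $c$, the cheapest cover that meets $P$ in $Q$ costs
$$c(Q)+\sum_i\lambda_i\bigl(w(C_i)-h_i(\emptyset)-g_i(Q)\bigr).$$
By (2) and Lemma 8, this equals $\sum_i\lambda_i(w(C_i)-h_i(\emptyset))-\mathrm{Rev}(Q)$. Now minimize over $Q$. ∎

### 3.1 Bipartite graphs without conflicts

*Proof of Theorem 2.* Fix sides $L,R$ of $G$. By Lemma 9, a piece that is not mixed has factor $1$.

Let $G_i$ be mixed, and let $A\subseteq P_i\cap L$. All vertices of $C_i$ that are available for $A$ lie in $C_i\setminus N(P\cap R)$. Since there is no conflict, each component $D$ of the graph induced by this set has at most one priceable neighbor.

If $D$ has such a neighbor $u$ and $u\in A$, then $D$ contributes
$$\alpha_w(D)-\alpha_w(D\setminus N(P))\tag{3}$$
to $g_i(A)$, where $\alpha_w$ denotes the maximum weight of an independent set. Otherwise it contributes nothing. Therefore $g_i(A)=\sum_{u\in A}g_i(\{u\})$. The same holds on the side $R$, so by Lemma 9 the piece has factor $2$.

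Compute maximum weight independent sets in the graphs induced by $F\setminus N(P\cap R)$, by $F\setminus N(P\cap L)$ and by $F\setminus N(P)$. Restricting them to the sets $D$ and $C_i$ gives all values (3) and all $h_i(\emptyset)$. The fourth computation is the cover of Lemma 10.

Lemma 9 then supplies the prices. All these computations are bipartite vertex cover problems, which take strongly polynomial time. ∎

The same argument tolerates conflicts if few vertices meet all of them. On bipartite graphs this refines the parameterization by $|P|$ in [4].

**Corollary 11.** *Suppose that a bipartite instance has a set of $\kappa$ priceable vertices that meets every conflict. Then it can be solved in $2^\kappa n^{O(1)}$ steps.*

*Proof.* Find such a set $Z$ by branching on conflicts, and try every value $Y$ of $Q\cap Z$. Each component $D$ above has at most one priceable neighbor outside $Z$. So in a mixed piece, $g_i(Q\cap L)+g_i(Q\cap R)$ is a constant plus a nonnegative additive function of $Q\setminus Z$.

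Use the coefficients of this function in place of $g_i(\{u\})$ in Lemma 10, and minimize over the covers with $X\cap Z=Y$. ∎

### 3.2 Perfect graphs of visibility two

*Proof of Theorem 4.* By (1), we have $\mathrm{Rev}_i(\emptyset)=0$ and $\mathrm{Rev}_i(\{u\})=g_i(\{u\})$. This agrees with (2) for both factors. If $P_i=\{u,v\}$, the three nontrivial constraints of (1) give
$$\mathrm{Rev}_i(P_i)=\min\bigl\{g_i(P_i),\ 2g_i(P_i)-g_i(\{u\})-g_i(\{v\})\bigr\}.$$
So the piece has factor $1$ if the first term attains the minimum, and factor $2$ otherwise.

Minimum weight vertex covers of perfect graphs can be found in polynomial time [11]. We can therefore compute all $g_i$ and apply Lemma 10. By Lemma 8, the prices are sums of solutions to linear programs with at most two variables. ∎

## 4 Hardness

### 4.1 Every conflict is hard

The smallest piece with a conflict has priceable vertices $u,v,s$, fixed-price vertices $x,y$, and edges $ux,vx,xy,ys$. With unit weights, the follower saves $1$ if he buys $s$ or both of $u$ and $v$. Every conflict can imitate this piece.

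**Lemma 12.** *A bipartite piece with a conflict $u,v$ has an induced piece $H$ with priceable vertices $u,v,s$, and weights in $\{1,2\}$ on $H$, such that*
$$\mathrm{Rev}_H(Q)=\begin{cases}1&\text{if exactly one of }s\in Q\text{ and }\{u,v\}\subseteq Q\text{ holds},\\0&\text{otherwise.}\end{cases}$$

*Proof.* Say $u,v\in L$. Let $u,x_1,\dots,x_m,v$ be a shortest path witnessing the conflict, so $m$ is odd.

As the piece is mixed, some path with fixed-price inner vertices leads from $P\cap R$ to $\{x_1,\dots,x_m\}$. Let $s,y_1,\dots,y_r,x_j$ be a shortest one. The definition of a conflict gives $r\ge1$.

Let $T$ consist of all $x_i$ and $y_i$, and let $H$ be induced by $T\cup\{u,v,s\}$. The only neighbor of $s$ in $H$ is $y_1\in L$. Give $x_j$ weight $2$ if $x_j\in L$, and let all other weights be $1$. Put $t=w(T\cap L)$.

Each cell of the following table lists paths, possibly empty, with an even number of vertices.

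| set | $x_j\in R$ ($j,r$ odd) | $x_j\in L$ ($j,r$ even) |
|---|---|---|
| $T$ | $x_1\dots x_{j-1}$; $\ x_{j+1}\dots x_m$; $\ y_1\dots y_rx_j$ | $x_1\dots x_j$; $\ x_j\dots x_m$; $\ y_1\dots y_r$ |
| $T\setminus\{x_1,y_1\}$ | $x_2\dots x_m$; $\ y_2\dots y_r$ | $x_2\dots x_{j-1}$; $\ x_j\dots x_m$; $\ y_2\dots y_rx_j$ |

The perfect matchings of the paths in a cell cover each vertex $z$ of the given set exactly $w(z)$ times. Counting endpoints in $L$, they have $t$ edges in the first row and $t-1$ in the second.

It follows that $w(T\cap R)=t$. An independent set contains at most one end of each edge, so its weight is at most $t$ in $T$ and at most $t-1$ in $T\setminus\{x_1,y_1\}$. By symmetry, the latter bound also holds in $T\setminus\{x_m,y_1\}$.

We can now compute $h$.

- If $s\in Q$, then $T\cap L$ is available, so $h(Q)=t$.
- If $u,v\in Q$, then $T\cap R$ is available, so $h(Q)=t$.
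- Otherwise $y_1$ and one of $x_1,x_m$ are unavailable, while $(T\cap L)\setminus\{y_1\}$ is available. So $h(Q)=t-1$.

Thus $g(Q)=1$ in the first two cases and $g(Q)=0$ in the third. Lemma 9 gives the claim. ∎

*Proof of Theorem 3.* Part 1 is Theorem 2. For Part 2, take $H\in\mathcal H$ from Lemma 12. The piece consisting of a single edge also lies in $\mathcal H$.

Given a graph $K$, create a priceable vertex for each of its vertices. For each edge $e=uv$, add a copy of $H$ on $u$, $v$ and a new priceable vertex $s_e$. Finally, attach a fixed-price leaf of weight $1$ to every priceable vertex. The result is bipartite and its pieces lie in $\mathcal H$. By Lemma 8,
$$\mathrm{Rev}(Q)=|Q|+\sum_{e\in E(K)}\mathrm{Rev}_e(Q).$$

Fix $U=Q\cap V(K)$. If $e\not\subseteq U$, it is best to sell $s_e$, and then $s_e$ and its copy of $H$ together contribute $2$. If $e\subseteq U$, they contribute $1$ in either case. Hence
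$$\mathrm{opt}=2|E(K)|+\max_U\bigl(|U|-|E(K[U])|\bigr)=2|E(K)|+\alpha(K).$$
The last equality holds because removing an endpoint of an edge inside $U$ never lowers the objective.

For cubic graphs it is NP-hard to approximate $\alpha(K)$ within some constant factor [1]. There we have $2|E(K)|=3|V(K)|\le12\,\alpha(K)$, which proves Part 2.

Computing $\alpha(K)$ is also NP-hard for planar graphs of maximum degree three [10]. For such $K$ and the five-vertex piece above, our instance is planar and has visibility three, maximum degree four and unit weights. ∎

### 4.2 Adding one edge to a bipartite graph

*Proof of Theorem 5.* We reduce from Subset Sum with positive integers $a_1,\dots,a_m$ and target $W\ge1$. Write $a(I)=\sum_{i\in I}a_i$, let $\Sigma$ be the sum of all $a_i$, and put $M=2W+4\Sigma$.

The priceable vertices are $u$, $v$, and $y_i,z_i$ for $1\le i\le m$. We add:

- a leaf of weight $M$ at $u$, and another at $v$;
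- a $u$–$v$ path with two inner vertices, each of weight $2W$;
- for each $i$, a $u$–$y_i$ path and a $v$–$y_i$ path, each with one inner vertex of weight $2a_i$;
- for each $i$, a $y_i$–$z_i$ path whose two inner vertices weigh $5a_i$ and $10a_i$, in this order.

The graph consists of parallel $u$–$v$ paths with pendant paths attached, so its treewidth is two. Its visibility is two, and deleting the edge between the two inner vertices of the direct $u$–$v$ path makes it bipartite.

Writing $[\cdot]$ for the indicator of membership in $Q$, we have
$$g(Q)=M[u]+M[v]+g^*(Q)+\sum_i\max\{5a_i[y_i],\,10a_i[z_i]\},$$
where
$$g^*(Q)=2W\max\{[u],[v]\}+\sum_i2a_i[y_i]\bigl([u]+[v]\bigr).$$
We claim that $\mathrm{opt}\ge\theta:=2M+10\Sigma+W$ if and only if $a(I)=W$ for some $I$.

**Upper bound.** If $u$ or $v$ is unsold, then $\mathrm{Rev}(Q)\le g(Q)\le M+2W+14\Sigma<\theta$. So let $u,v\in Q$, and put $I=\{i:y_i\in Q\}$ and $Y=\{y_i:i\in I\}$.

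In the term $\max\{5a_i[y_i],10a_i[z_i]\}$, the marginal values of the sold vertices add up to $5a_i$ if $i\in I$, and to at most $10a_i$ otherwise. We sum the constraints of (1) over two partitions of $Q$. In both, each sold $z_i$ is a singleton. The first has the further block $Y\cup\{u,v\}$, and the second has the blocks $Y\cup\{u\}$ and $\{v\}$. This gives
$$\mathrm{Rev}(Q)\le2M+10\Sigma-5a(I)+\min\{2W+4a(I),\ 6a(I)\}=\theta-|a(I)-W|.$$

**Lower bound.** Suppose that $a(I)=W$, and sell $u$, $v$, the set $Y=\{y_i:i\in I\}$ and all $z_i$. We choose feasible prices for each summand of $g$ and add them.

For $g^*$, charge $2W$ for each of $u,v$ and $2a_i$ for each $y_i\in Y$. This earns $6W$. To check (1), let $S$ contain the vertices $y_i$ with $i\in J\subseteq I$. According to whether $S$ contains none, one or both of $u,v$, its constraint reads
$$2a(J)\le4a(J),\qquad 2W+2a(J)\le2a(I)+2a(J),\qquad 4W+2a(J)\le2W+4a(I).$$
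All three hold.

For the other summands, charge $M$ for each of $u,v$. Charge $5a_i$ for $z_i$ if $i\in I$, and $10a_i$ otherwise. The total revenue is $6W+2M+10\Sigma-5W=\theta$. ∎

## 5 Trees with bounded visibility

The algorithm of [16] tries every commitment in a piece. We instead meet in the middle [13]. The two halves do not contribute additively to the revenue, so we guess the comparisons made by the follower and verify the guess by dominance search. Chan [7] uses dominance search in this way for shortest paths.

**Lemma 13.** *Let $T$ be a piece that is a tree with $k\ge2$ priceable vertices. There are a set $Z$ of $O(\log k)$ fixed-price vertices and a partition of the components of $T-Z$ into two groups such that:*

1. *each group contains at most $\lceil k/2\rceil$ priceable vertices;*
2. *each component has at most two neighbors in $Z$.*

*Proof.* The priceable vertices of $T$ are leaves. We maintain an active component, initially $T$, with $a$ priceable vertices, and the number $b$ of priceable vertices in the first group. The invariant is $b\le\lfloor k/2\rfloor<a+b$.

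While $a\ge2$, the active component has a fixed-price centroid, whose removal leaves at most $a/2$ priceable vertices in each component. Add it to $Z$. Put the new components into the first group one by one, as long as $b$ stays at most $\lfloor k/2\rfloor$. The first that does not fit becomes active, and the rest go to the second group.

After at most $\log_2k$ rounds we have $a=1$, and so $b=\lfloor k/2\rfloor$. The active component then joins the second group.

Finally, root $T$ at a fixed-price vertex and close $Z$ under least common ancestors. This at most doubles $Z$, only refines the components, and ensures the second property. ∎

**Lemma 14.** *Let $T$ be as above, and let $\beta$ assign a rational number to each priceable vertex. Then $\mathrm{Rev}_T(Q)+\beta(Q)$ can be maximized in time $2^{k/2}k^{O(\log k)}|T|$, also if the membership of one vertex in $Q$ is prescribed.*

*Proof.* Write $Q=Q_1\cup Q_2$ according to the two groups. Call a quantity *separable* if it is a function of $Q_1$ plus a function of $Q_2$.

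To compute $h(Q)$, we maximize over the part of the independent set that lies in $Z$. Each vertex of $Z$, each edge inside $Z$ and each component of $T-Z$ contributes a table indexed by the status of at most two vertices of $Z$. Forbidden choices receive a penalty larger than $w(F)$.

Add up the tables that have the same index set. This leaves $O(|Z|)$ tables with separable entries, and the index sets of size two form a forest on $Z$. Dynamic programming on this forest computes $h(Q)$ by additions and $O(|Z|)$ maxima of two numbers. The same applies to $h(Q\cap L)$ and $h(Q\cap R)$.

By Lemma 9, the objective is therefore computed from separable quantities by additions, subtractions and $d=O(\log k)$ maxima. We try all $2^d$ ways of choosing which argument attains each maximum. Under such a guess, the objective and all intermediate values are separable. The guess is valid for $(Q_1,Q_2)$ exactly if $d$ inequalities of the form $a_j(Q_1)\ge b_j(Q_2)$ hold.

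Thus each $Q_1$ gives a weighted red point in $\mathbb R^d$, and each $Q_2$ gives a weighted blue point. We omit the sets that violate the prescription. Among these $N=O(2^{k/2})$ points we need a heaviest red–blue pair in which the red point dominates the blue one.

We use multidimensional divide and conquer [3]. Sort by the last coordinate, with blue first in ties, and split at the median. Recurse on both halves, and in dimension $d-1$ on the upper red and lower blue points. In dimension $0$, take the heaviest point of each color. This takes $N(\log N+2)^{O(d)}$ steps, which gives the stated bound. ∎

*Proof of Theorem 6.* We use the outer dynamic program of [16]. Root the tree at a priceable vertex. For each $u\in P$, we store the best total revenue of the pieces below $u$ when $u$ is sold, and when it is not. By Lemma 8, the pieces directly below $u$ can be optimized separately once this choice is made.

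In such a piece, the two stored values of each lower priceable vertex amount to a constant and a bonus $\beta$. So Lemma 14 applies, and pieces with one priceable vertex are trivial. The pieces have $O(n)$ vertices in total. Lemmas 8 and 9 give the prices in $O(kn)$ further steps.

For the reduction, use the Subset Sum notation of Section 4.2, now with $M=3\Sigma$. Take a path $c,e,d,s$ in which $s$ is priceable and $c,e,d$ weigh $2W+M,\ M,\ M$. For each $i$, join a priceable vertex $u_i$ to $c$ through a new vertex of weight $2a_i$, and attach a leaf of weight $a_i$ to $u_i$. This tree has visibility $m+1$.

Let $U=\{u_i:i\in I\}$. In the large piece, the saving of $U$ is $2\max\{0,a(I)-W\}$ and the saving of $U\cup\{s\}$ is $M$. Lemmas 8 and 9 give $\mathrm{Rev}(U)\le3\Sigma=M$ and
$$\mathrm{Rev}(U\cup\{s\})=M-2\max\{0,a(I)-W\}+a(I)=M+W-|a(I)-W|.$$
So $\mathrm{opt}=M+W$ if and only if the Subset Sum instance is solvable. ∎

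## 6 General graphs with bounded visibility

We follow the single-price method of [2, 5], but scale each price by the savings of the adjacent pieces.

*Proof of Theorem 7.* Put $\Gamma_i=g_i(P_i)$ and $\Gamma=\sum_i\Gamma_i$, so that $\mathrm{opt}\le g(P)=\Gamma$. Define
$$\pi(u)=\frac1k\sum_{i:\ u\in P_i}\Gamma_i .$$
Then $\pi(P)\le\Gamma$, and $g(Q)\le k\,\pi(Q)$ for all $Q$.

Let $Q_t$ be the set bought at the prices $t\pi$. The piecewise linear function $t\mapsto\max_Q(g(Q)-t\pi(Q))$ equals $\Gamma$ at $t=0$ and vanishes at $t=k$. Away from its breakpoints its slope is $-\pi(Q_t)$. Hence $\int_0^k\pi(Q_t)\,dt=\Gamma$.

For $0<\varepsilon<1$, draw $t\in[\varepsilon,k]$ with density $1/(t\ln(k/\varepsilon))$. The revenue is $t\,\pi(Q_t)$, and its expectation is
$$\frac1{\ln(k/\varepsilon)}\int_\varepsilon^k\pi(Q_t)\,dt\ \ge\ \frac{(1-\varepsilon)\,\Gamma}{\ln(k/\varepsilon)}.$$
For $k\ge3$, the choice $\varepsilon=1/\ln k$ proves the first claim.

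In 1-in-$k$ Hitting Set we are given sets of size at most $k$, and seek a set $Q$ that meets as many of them as possible in exactly one element. Guruswami and Lee [12] proved that, for large fixed $k$, this is NP-hard to approximate within a factor $\Omega(\log k)$.

Make the elements priceable. For each given set, add a clique of unit-weight vertices and join it to the elements of that set by a perfect matching. Each piece has at most $2k$ vertices, and $g(Q)$ counts the sets that $Q$ meets.

The singleton constraints of (1) bound $p(u)$ by the number of sets that meet $Q$ only in $u$. Prices equal to these bounds are feasible, since all sets counted by $p(S)$ are lost when $S$ is removed from $Q$. So $\mathrm{Rev}(Q)$ is exactly the hitting set objective. ∎

## 7 Conclusion

Visibility two makes Stackelberg Vertex Cover easy on every perfect graph, because the leader's revenue then has the same form as a follower's objective. For hereditary families of bipartite pieces, conflicts are the only obstruction to a polynomial algorithm.

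Two questions remain for perfect graphs. Theorem 4 covers pieces with two priceable vertices, and we do not know which families of larger non-bipartite pieces are tractable. Also, the hard instances of Theorem 7 are not perfect in general. Is there an algorithm for perfect graphs that runs in polynomial time for each fixed $k$ and has an approximation ratio independent of $k$?

## 8 Use of AI

This paper, including its proofs, was written by an AI system (Claude). No proof relies on a computer calculation.
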